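\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gF}{\nabla_W F}

\title{Backward Averaging: A Short Convergence Proof for\\ Adam-based Wasserstein Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamFlow is a version of the Adam optimiser for functionals of probability measures. Its basic guarantee, stated by Ma et al.\ (2026), is that every limit point is critical, even for a non-convex objective. Existing arguments first show that the momentum vanishes in the limit, using either the decay of the dissipation or an invariance principle. Here we give a proof that avoids this step. A scalar identity shows that the speed of the particles is square integrable in time. An integration by parts then bounds the average gradient over the preceding unit of time by the distance travelled. The proof needs no compactness of the trajectory, no subsequences and no bound on the gradient, and it includes the endpoint of the parameter range. We make explicit the chain rule and the continuity of the gradient on which the original proof relies, and show by an example that some such continuity is necessary.
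\end{abstract}

\section{Introduction}
Optimisation over probability measures arises in sampling, in the training of wide neural networks and in the registration of anatomical surfaces. Momentum methods were developed for this setting by \citet{chen2025}. Building on their work, \citet{ma2026} introduced AdamFlow, in which every particle carries the two moving averages of the Adam optimiser \citep{kingma2015}. Their main theorem states that, for an objective bounded from below and decay rates with $4\alpha-\beta<3$, all limit points of the flow are critical.

In the Euclidean space, continuous-time Adam was analysed by \citet{belotto2020} and \citet{barakat2021}. Both works add a weighted kinetic energy to the objective, as is classical for damped second-order systems \citep{alvarez2000}, and the condition on the decay rates is due to them. They identify the limit set of a bounded trajectory with tools from dynamical systems, such as asymptotic pseudotrajectories.

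In the space of probability measures, we know of two arguments. \citet{ma2026} differentiate the same energy along the flow. They then argue that the dissipation tends to zero, deduce that the momentum tends to zero in mean square, and pass to the limit in the momentum equation along a further subsequence. \citet{huffman2026} treat an autonomous variant, without bias correction and with the regulariser inside the square root, for a bounded continuous gradient and a tight trajectory. Following the invariance principle of \citet{carrillo2023}, they extract limiting trajectories defined for all real times and prove that each is an equilibrium. In both arguments, much of the work goes into controlling the full state at large times.

In this work, we show that such control is unnecessary. The second-moment variable can decay at most exponentially fast. This fact first gives the energy estimate. It also shows that a bound on the second-moment variable at time $t$ persists on the \emph{preceding} interval $[t-1,t]$, so that the momentum is bounded there by a multiple of the speed. It then suffices to average the momentum equation over this interval, with a test function evaluated only at time $t$.

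Several ingredients are known. The energy is that of the works above, and we only shorten its computation. Averaging over a time window to identify limit points is a classical device for parabolic equations \citep{langlais1985}. The bounded decay rate of the second moment is routinely used for discrete Adam \citep[e.g.,][]{defossez2022}, and \citet{huffman2026} also argue backwards in time, on their limiting trajectories. Our contributions are the following:
\begin{enumerate}
\item We prove the convergence theorem of \citet{ma2026} from two elementary estimates along particle paths, in the closed range $4\alpha-\beta\le3$.
\item We show that the continuity of the gradient, which is implicit in the original theorem, can be weakened for limits in the Wasserstein metric but cannot be removed.
\end{enumerate}

\section{Preliminaries}
We recall the notion of a critical point and the one standard result that we quote. Products, quotients, square roots and inequalities of vectors are taken coordinatewise.

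\paragraph{Critical points.}
Let $\mathcal P_2(\R^d)$ be the space of probability measures with finite second moment, with the Wasserstein metric $W_2$. For a real-valued functional $F$ with first variation $\delta F$, the Wasserstein gradient is $\gF[\mu]=\nabla\delta F[\mu]$. A measure $\mu$ is \emph{critical} if $\gF[\mu]=0$ holds $\mu$-almost everywhere (a.e.). Unless $W_2$ is mentioned, convergence of measures is narrow, \emph{i.e.}, tested against bounded continuous functions. Every $W_2$ limit is a narrow limit.

\paragraph{Continuity equations.}
Let $u_t$ be a Borel vector field on $\R^N$ and $I$ a compact interval. As usual \citep[Section~8.1]{ambrosio2005}, a \emph{solution} of $\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0$ on $I$ is a narrowly continuous curve of probability measures that satisfies the equation in distributions and has $\int_I\int\|u_t\|\dd\rho_t\dd t<\infty$.

\paragraph{Superposition principle.}
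For every such solution there is a random absolutely continuous path $(\gamma_t)_{t\in I}$ such that $\gamma_t$ has law $\rho_t$ for all $t\in I$ and, almost surely, $\dot\gamma_t=u_t(\gamma_t)$ for a.e.\ $t$ (\citealp[Theorem~3.4]{ambrosio2014}; see also \citealp[Theorem~3.4]{stepanov2017}). We use this only to pass from the PDE to its particles on bounded time intervals. It is not needed when the solution is already given by particles or characteristics.

\section{AdamFlow and its limit points}
In this section, we first describe the flow and the regularity of the objective. We then state the two estimates and the convergence theorem. Finally, we examine the continuity assumption.

\subsection{Formulation of the flow}
\paragraph{AdamFlow.}
Fix $\alpha,\beta\in[0,1)$ and $\eta,\epsilon>0$, and write
\[
a=1-\alpha,\qquad b=1-\beta,\qquad A_t=1-e^{-at},\qquad B_t=1-e^{-bt}.
\]
The condition $4\alpha-\beta\le3$ becomes $b\le4a$. AdamFlow is the continuity equation in $(x,m,v)\in\R^{3d}$ with velocity field
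\begin{equation}\label{eq:flow}
u_t=\Big(-\eta g_t,\ \ a\big(\gF[\mu_t](x)-m\big),\ \ b\big(\gF[\mu_t](x)^2-v\big)\Big),
\qquad g_t=\frac{m}{A_t\big(\sqrt{v/B_t}+\epsilon\big)},
\end{equation}
where $\rho_t$ is concentrated on $\{v\ge0\}$ and $\mu_t$ is its $x$-marginal. Throughout, $\rho_t$ is a solution on every compact interval in $(0,\infty)$, and is absolutely continuous there as a curve in $\mathcal P_2(\R^{3d})$. Its second moments are therefore locally bounded. Since $\|g_t\|\le\|m\|/(\epsilon A_t)$ and the last component of $u_t$ is integrable, both $g_t$ and $\gF[\mu_t]$ are square integrable against $\mathrm{d}\rho_t\dd t$, locally in time. This justifies all exchanges of integrals below.

\paragraph{Regularity of the objective.}
\citet{ma2026} state their theorem without regularity conditions on $F$, but their proof uses the following two.
\begin{itemize}
\item[(A1)] \emph{Chain rule.} For $0<T<\tau$,
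\[
F[\mu_T]-F[\mu_\tau]=\eta\int_T^\tau\!\!\int\langle\gF[\mu_t],g_t\rangle\dd\rho_t\dd t.
\]
\item[(A2)] \emph{Continuity of the gradient.} Let $\tau_n\to\infty$, and let $\pi_n\to\pi$ be probability measures on $\R^d\times\R^d$ with first marginals $\mu_{\tau_n}$ and $\mu$. Then, for $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:cont}
\int\langle\gF[\mu_{\tau_n}](x),\nabla\varphi(m)\rangle\dd\pi_n(x,m)\longrightarrow
\int\langle\gF[\mu](x),\nabla\varphi(m)\rangle\dd\pi(x,m).
\end{equation}
\end{itemize}
In their Appendix~A.3, (A1) gives the first term in the derivative of the Lyapunov functional, and (\ref{eq:cont}) is the last displayed limit. There it is applied to the $(x,m)$-marginals of the flow. We take it as a property of $F$, valid for any joint laws, since Proposition~\ref{prop:example} shows that the theorem is false under the narrower reading. The null set of times at which $\gF[\mu_t]$ is undefined or not $\mu_t$-integrable is discarded in (A2) and in its applications.

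\paragraph{Particle description.}
On a compact interval, let $(X_t,M_t,V_t)$ be the random path given by the superposition principle. Put
\[
G_t=\gF[\mu_t](X_t),\qquad D_t=A_t\big(\sqrt{V_t/B_t}+\epsilon\big),\qquad U_t=M_t/D_t .
\]
The equations of motion read
\begin{equation}\label{eq:ode}
\dot X_t=-\eta U_t,\qquad \dot M_t=a(G_t-M_t),\qquad
\frac{\mathrm d}{\mathrm dt}\big(e^{bt}V_t\big)=be^{bt}G_t^2\ge0 .
\end{equation}
The probability space may depend on the interval, as we only compare laws and expectations.

\subsection{Convergence analysis}
The proof rests on the following two estimates.

\begin{proposition}\label{prop:speed}
If $F\ge\underline F$, (A1) holds and $b\le4a$, then $\int_T^\infty\!\int\|g_t\|^2\dd\rho_t\dd t<\infty$ for some $T>0$.
\end{proposition}

Let $w(s)=6s(1-s)$, so that $w(0)=w(1)=0$ and $\int_0^1w=1$. Let $\ell_t=\int_0^1\|U_{t-s}\|\dd s$, so that $\eta\ell_t$ is the distance travelled by the particle during $[t-1,t]$.

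\begin{proposition}\label{prop:window}
There is a constant $C=C(a,b,\epsilon)$ such that, for $t\ge2$, almost surely
\begin{equation}\label{eq:window}
\Big\|\int_0^1w(s)\,G_{t-s}\dd s\Big\|\le C\,(1+\|V_t\|)^{1/2}\,\ell_t .
\end{equation}
\end{proposition}

Proposition~\ref{prop:speed} says that the particles hardly move during a late time window. Proposition~\ref{prop:window} says that such particles see a small average gradient. It involves $V$ only at the final time $t$, which is exactly where the definition of a limit point provides information.

\begin{theorem}\label{thm:main}
Let $F\ge\underline F$ satisfy (A1) and (A2), and let $4\alpha-\beta\le3$. Let $\rho_t$ be an absolutely continuous solution of AdamFlow. If $t_n\to\infty$ and $\rho_{t_n}\to\rho_\infty$, then the $x$-marginal $\mu_\infty$ of $\rho_\infty$ is a critical point of $F$.
\end{theorem}

The marginals $\mu_\infty$ obtained in this way form the set $\omega(\mu_0)$ of \citet{ma2026}, whose Theorem~1 is the case $4\alpha-\beta<3$ and $\rho_0=\mu_0\otimes\delta_{(0,0)}$. The complete proof, including both propositions, is given in Appendix~\ref{app:main}.

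\subsection{Role of the continuity assumption}
The results of this subsection are not used for Theorem~\ref{thm:main} and are proved in Appendix~\ref{app:cont}. If limit points are taken in $W_2$, it is enough that the directional derivatives of $F$ are continuous:
\begin{itemize}
\item[(A2$'$)] If $\tau_n\to\infty$ and $\mu_{\tau_n}\to\mu$ in $W_2$, then $J_\xi[\mu_{\tau_n}]\to J_\xi[\mu]$ for all $\xi\in C_c^\infty(\R^d;\R^d)$, where $J_\xi[\mu]=\int\langle\xi,\gF[\mu]\rangle\dd\mu$.
\end{itemize}
This is a special case of (A2), with $\pi_n=(\mathrm{id},\xi)\sharp\mu_{\tau_n}$ and $\nabla\varphi(m)=m$ on the range of $\xi$. It holds for the KL divergence and the sliced Wasserstein objective wherever their gradient formulas apply (Appendix~\ref{app:examples}).

\begin{proposition}\label{prop:w2}
If $\rho_{t_n}\to\rho_\infty$ in $W_2$, then Theorem~\ref{thm:main} holds with (A2$'$) in place of (A2).
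\end{proposition}

Some continuity is necessary. When $m=0$ under $\rho_\infty$, test functions of $m$ alone detect only the \emph{mean} of $\gF[\mu_\infty]$, which can vanish at a measure that is not critical.

\begin{proposition}\label{prop:example}
For all $\alpha,\beta,\eta,\epsilon$, there are a differentiable function $f\ge-1$ on $\R^2$ and an absolutely continuous solution of AdamFlow for $F[\mu]=\int f\dd\mu$ with the following properties. It starts from $\mu_0\otimes\delta_{(0,0)}$, satisfies (A1), and satisfies (\ref{eq:cont}) for its own $(x,m)$-marginals. It converges in $W_2$, but the $x$-marginal of its limit is not critical.
\end{proposition}

\section{Discussion}
We have derived the criticality of the limit points of AdamFlow from one scalar identity and one integration by parts. The dissipation enters only through its time integral. Hence there is no need to show that the dissipation or the momentum tends to zero, that the trajectory is tight, or that a time derivative vanishes along a subsequence of the prescribed times. No limiting dynamical system is constructed.

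Like the original statement, Theorem~\ref{thm:main} does not assert that solutions or limit points exist, and it gives no rate. Under their stronger assumptions, \citet{huffman2026} obtain more for the autonomous model, including the decay of the gradient in mean square and a larger parameter range that depends on the gradient bound. Limit points at which the gradient is discontinuous, such as ties in the Chamfer distance, would require a set-valued notion of criticality.

\appendix
\section{Proof of convergence}\label{app:main}

\subsection{Square-integrable speed}
\begin{proof}[Proof of Proposition~\ref{prop:speed}]
We work with one coordinate of one particle. By the definition of $D_t$,
\begin{equation}\label{eq:factor}
e^{2at}(D_t-\epsilon A_t)=\sqrt{k_t\cdot e^{bt}V_t},\qquad k_t=e^{(4a-b)t}A_t^2/B_t .
\end{equation}
The logarithmic derivative of $k_t$ is $4a-b+\frac{2a}{e^{at}-1}-\frac{b}{e^{bt}-1}$. It is positive for all $t\ge T=T(a,b)>0$, both when $b<4a$ and when $b=4a$. By (\ref{eq:ode}), the function under the square root is then nondecreasing and absolutely continuous on any interval $[T,\tau]$, and hence so is its square root. Differentiating (\ref{eq:factor}) gives $\dot D+2aD\ge\epsilon(\dot A+2aA)\ge a\epsilon$. Since $M=DU$, it follows that
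\[
\frac{\mathrm d}{\mathrm dt}\frac{M^2}{D}=2U\dot M-U^2\dot D
=2aGU-(\dot D+2aD)U^2\le2aGU-a\epsilon U^2 .
\]
Integrate over $[T,\tau]$, discard $M_\tau^2/D_\tau\ge0$, sum over the coordinates and take expectations. By (A1),
\[
a\epsilon\int_T^\tau\!\!\int\|g_t\|^2\dd\rho_t\dd t
\le\int\langle m,g_T\rangle\dd\rho_T+\frac{2a}{\eta}\big(F[\mu_T]-\underline F\big).
\]
The right-hand side is finite and does not depend on $\tau$.
\end{proof}

\subsection{Backward averaging}
\begin{proof}[Proof of Proposition~\ref{prop:window}]
Since $G=M+\dot M/a$ and $w(0)=w(1)=0$, integration by parts gives
\[
\int_0^1w(s)\,G_{t-s}\dd s=\int_0^1\big(w(s)+w'(s)/a\big)\,D_{t-s}U_{t-s}\dd s .
\]
For $s\in[0,1]$, we have $V_{t-s}\le e^bV_t$ by (\ref{eq:ode}). Hence every coordinate of $D_{t-s}$ is at most $(e^b\|V_t\|/B_1)^{1/2}+\epsilon$, and (\ref{eq:window}) follows.
\end{proof}

\subsection{Identification of limit points}
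\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:speed}, $\E\ell_t^2\le\int_{t-1}^t\int\|g_r\|^2\dd\rho_r\dd r\to0$ as $t\to\infty$. Fix $\psi\in C_c(\R^{3d};\R^d)$. Using the particles on $[t_n-1,t_n]$, define
\[
Z_n=\psi(X_{t_n},M_{t_n},V_{t_n}),\qquad q_n(s)=\E\langle Z_n,G_{t_n-s}\rangle,\qquad s\in[0,1].
\]
As $\psi$ has compact support, $\|Z_n\|(1+\|V_{t_n}\|)^{1/2}$ is bounded by a constant. Thus (\ref{eq:window}) yields
\begin{equation}\label{eq:zero}
\Big|\int_0^1w(s)\,q_n(s)\dd s\Big|\le C_\psi\,\E\ell_{t_n}\longrightarrow0 .
\end{equation}

Now take any sequence $s_n\in[0,1]$. Since $\E\|X_{t_n-s_n}-X_{t_n}\|\le\eta\,\E\ell_{t_n}\to0$, the law $\pi_n$ of $(X_{t_n-s_n},Z_n)$ has the same limit as the law of $(X_{t_n},Z_n)$, namely $\pi=(x,\psi)\sharp\rho_\infty$. Applying (A2) with $\nabla\varphi(m)=m$ on the range of $\psi$, we obtain
\[
q_n(s_n)\longrightarrow c:=\int\langle\psi(x,m,v),\gF[\mu_\infty](x)\rangle\dd\rho_\infty .
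\]
The sequence $s_n$ was arbitrary, so $q_n\to c$ uniformly, and (\ref{eq:zero}) forces $c=0$. As this holds for every $\psi$, the gradient $\gF[\mu_\infty](x)$ vanishes $\rho_\infty$-a.e., that is, $\mu_\infty$-a.e.
\end{proof}

\section{Analysis of the continuity assumption}\label{app:cont}

\subsection{Limits in the Wasserstein metric}
\begin{proof}[Proof of Proposition~\ref{prop:w2}]
Integrating the last equation in (\ref{eq:ode}) gives $b\int_0^1G_{t-s}^2\dd s\le e^bV_t$. Hence $\int_0^1\|G_{t-s}\|\dd s$ is at most a constant times $\|V_t\|^{1/2}$. Fix $\xi\in C_c^\infty(\R^d;\R^d)$. In $J_\xi[\mu_{t-s}]=\E\langle\xi(X_{t-s}),G_{t-s}\rangle$, write $\xi(X_{t-s})$ as $\xi(X_t)$ plus an error of norm at most $\eta\,\mathrm{Lip}(\xi)\,\ell_t$. Using (\ref{eq:window}) for the first part and the preceding bound for the error,
\[
\Big|\int_0^1w(s)\,J_\xi[\mu_{t-s}]\dd s\Big|
\le C_\xi\,\E\big[(1+\|V_t\|)^{1/2}\ell_t\big]
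\le C_\xi\,(1+\E\|V_t\|)^{1/2}(\E\ell_t^2)^{1/2}.
\]
This tends to zero along $t_n$, because $\E\ell_t^2\to0$ and $W_2$ convergence keeps $\E\|V_{t_n}\|$ bounded. Moreover, $W_2^2(\mu_{t_n-s},\mu_{t_n})\le\eta^2\E\ell_{t_n}^2$, so (A2$'$) gives $J_\xi[\mu_{t_n-s}]\to J_\xi[\mu_\infty]$ uniformly in $s$. Therefore $J_\xi[\mu_\infty]=0$ for every $\xi$.
\end{proof}

\subsection{Common objective functionals}\label{app:examples}
\paragraph{Continuous gradients.}
If $(\mu,x)\mapsto\gF[\mu](x)$ is jointly continuous, as for any $C^1$ potential energy, the proof of Theorem~\ref{thm:main} applies without (A2) and without a growth condition. Multiply $Z_n$ by the indicator of $\{\ell_{t_n}\le1\}$. This affects neither (\ref{eq:zero}) nor the limit $\pi$, and $X_{t_n-s}$ now lies in a fixed ball whenever $Z_n\ne0$. On that ball, $\gF[\mu_{t_n-s_n}]\to\gF[\mu_\infty]$ uniformly, so $q_n(s_n)\to c$.

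\paragraph{KL divergence.}
For a target density proportional to $e^{-f}$ with $f\in C^1$, integration by parts gives $J_\xi[\mu]=\int(\langle\xi,\nabla f\rangle-\nabla\cdot\xi)\dd\mu$. The integrand is bounded and continuous, so (A2$'$) holds.

\paragraph{Sliced Wasserstein distance.}
Here $\gF[\mu](x)=\int_{\mathbb S^{d-1}}(\theta^\top x-\mathcal T^\mu_\theta(\theta^\top x))\theta\dd\theta$, where $\mathcal T^\mu_\theta$ is the monotone map from the projection of $\mu$ to that of a fixed target in $\mathcal P_2(\R^d)$. Let $\mu_n\to\mu$, and suppose these maps exist for a.e.\ $\theta$. For such a $\theta$, the laws of $(x,\mathcal T^{\mu_n}_\theta(\theta^\top x))$ under $\mu_n$ are tight and have a fixed second marginal in $\mathcal P_2(\R)$. Monotonicity passes to the limit and the monotone coupling is unique, so they converge to the corresponding law for $\mu$. The contribution of $\theta$ to $J_\xi[\mu_n]$ thus converges. It is bounded uniformly in $n$ and $\theta$, and dominated convergence gives (A2$'$).

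\subsection{A limit that is not critical}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
We choose the trajectory first. Let $\dot m=a(e^{-t}-m)$ and $\dot v=b(e^{-2t}-v)$ with $m(0)=v(0)=0$. Both scalar functions are positive for $t>0$ and decay exponentially, and $m(t)\le A_t$. Hence $g_t(m(t),v(t))$ is positive, bounded and integrable on $(0,\infty)$, and
\[
y(t)=\eta\int_t^\infty g_r(m(r),v(r))\dd r
\]
decreases strictly to $0$. Define $h\in C^1(\R)$ by $h=0$ on $(-\infty,0]$, $h'(y(t))=e^{-t}$ for $t\ge0$, and $h'=1$ on $[y(0),\infty)$. Put
\[
f(y,z)=h(y)+\frac{\sin^3z}{\sin^2z+y^4}\ \ge-1,
\]
where the fraction is $0$ at the points $(0,k\pi)$, $k\in\mathbb Z$. Away from these points $f$ is $C^1$. Since $|f(y,z)-h(y)-\sin z|\le y^2/2$, it is also differentiable at them, with $\nabla f(0,k\pi)=(0,(-1)^k)$.

For $y>0$ we have $\nabla f(y,k\pi)=(h'(y),0)$. Therefore
\[
\rho_t=\frac12\sum_{z\in\{0,\pi\}}\delta_{\left((y(t),z),\,(m(t),0),\,(v(t),0)\right)}
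\]
is a Lipschitz solution of AdamFlow with zero initial moments, and (A1) holds because $F[\mu_t]=h(y(t))$. It converges in $W_2$ to a measure with $x$-marginal $\frac12(\delta_{(0,0)}+\delta_{(0,\pi)})$ and $m=v=0$. The gradients at the two limiting points are $(0,1)$ and $(0,-1)$, so this marginal is not critical. Finally, for the $(x,m)$-marginals of $\rho_t$, the left-hand side of (\ref{eq:cont}) is $O(e^{-\tau_n})$, and the right-hand side is zero because the two gradients cancel.
\end{proof}

\end{document}
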